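# Maintaining All-Distances Bottom-k Sketches in Logarithmic Amortized Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An *all-distances bottom-k sketch* summarizes items that have distances and ranks. It retains an item exactly when fewer than $k$ closer items have smaller rank. For $k=1$, one search tree maintains a sketch of size $M$ in $O(\log M)$ amortized time per item, whatever the arrival order. We ask whether this is possible for every $k$. The difficulty is that an arrival can bring most of the retained items closer to eviction without evicting any of them.

We give a deterministic data structure that maintains the exact sketch, under arbitrary arrival order, in $O(M)$ space and $O(\log M)$ amortized time per item. It tests an item in $O(\log M)$ worst-case time and lists the bottom-$k$ items of any neighborhood in $O(\log M+k)$ time. The amortized bound is optimal for comparison-based algorithms, for all $k\le M$. In database terminology, this settles the comparison complexity of maintaining a planar $k$-skyband under insertions.

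**Keywords:** all-distances sketches, bottom-k sketches, k-skyband, amortized analysis

## 1. INTRODUCTION

A bottom-$k$ sketch of a set consists of its $k$ items of smallest random rank. When items have distances from a location, or ages in a data stream, there is one such sketch for each neighborhood. The all-distances bottom-$k$ sketch of Cohen and Kaplan [3] encodes all of them. It generalizes the MV/D list [1], which is the case $k=1$.

Sketches are built incrementally. A *test* decides whether an arriving item belongs in the sketch. An *update* adds the item and evicts the items that no longer belong. Construction is easy when items arrive by increasing distance or increasing rank, since nothing is ever evicted. Other orders arise in streams with late arrivals and in graph algorithms based on local relaxations [2].

For arbitrary order, Cohen and Kaplan [3] represent each item by the interval of distances over which it is a bottom-$k$ item. For a sketch of size $M$ they state an amortized update time of $O(\log M\log k)$. Their tests take $O(\log M\log k)$ time with linear space, or $O(\log M)$ time with $O(M\log M)$ space. The argument for updates has a gap: we show in Section 2 that these intervals can undergo $\Omega(k)$ changes per update, even in the amortized sense.

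The same set of items is known in databases as the *$k$-skyband* [12], and it supports top-$k$ queries over sliding windows. Mouratidis, Bakiras and Papadias [10] maintain it with a counter for each item. Shen et al. [14] obtain logarithmic tests by storing the boundary of the skyband, which they recompute by a scan when it changes.

General geometric tools give polylogarithmic bounds. A test is a range counting query, which takes $O((\log M/\log\log M)^2)$ time [5]. Evictions can be detected by range thresholding [13], at the cost of several logarithmic factors. For weighted range counting with polylogarithmic update time, a nearly squared logarithm is necessary [7]. We are not aware of an earlier logarithmic bound for maintaining the exact sketch with general $k$ and arbitrary order.

### Our contributions

We show that an all-distances bottom-$k$ sketch costs no more to maintain, up to a constant factor, than a single MV/D list of the same size (Theorem 4.6). Space is $O(M)$, tests take $O(\log M)$ worst-case time, and updates take $O(\log M)$ amortized time. These bounds make no assumption on the ranks. The structure also handles repeated items, expiration of the farthest items, reduction of $k$, and records of unequal length.

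In Section 3 we show that a test requires only the position of the item in two sorted lists. For uniform weights, the same lists give the HIP cardinality estimate [2] of any neighborhood in logarithmic time.

Section 4 contains the main argument. We group the items that could be evicted next into blocks, and keep one upper bound for each block. When the bound reaches $k$, we split the block at a balanced position. We prove that $U$ updates cause at most $9U$ splits, regardless of $k$ and $M$.

In Section 5 we consider $n$ items with exponential or priority ranks, weight ratio $W$, and an arrival order independent of the ranks. The expected amortized time per item is then $O(\log k+\log\log(nW))$. In Section 6 we prove that $\Omega(\log M)$ comparisons per update are necessary in the worst case, and that $\Omega(\log k)$ are necessary even with random ranks.

## 2. PRELIMINARIES

Each item $x$ has a distance $d(x)$ and a rank $r(x)$. We assume that different items have different ranks and different distances. Ties in distance can be broken by any fixed rule, and breaking them by rank gives the sketch of [3]. An item that is presented several times keeps its rank and counts at its smallest distance. We say that $y$ *precedes* $x$ if $d(y)<d(x)$ and $r(y)<r(x)$.

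We also give each item a *length* $\sigma(x)>0$, and write $\sigma(Y)$ for the total length of a set $Y$. Ordinary bottom-$k$ sketches have unit lengths and integer $k\ge1$. With general lengths, the sketch of a neighborhood takes items in rank order until their total length reaches $k>0$.

For a finite set $X$ of items define
$$p_X(d,r)=\sigma\{y\in X:\ d(y)\le d,\ r(y)<r\}.$$
Then $p_X(x)=p_X(d(x),r(x))$ is the total length of the items that precede $x$.

**Definition 2.1.** *The all-distances bottom-$k$ sketch of $X$ is $S(X)=\{x\in X: p_X(x)<k\}$. The sketch of the $d$-neighborhood is $\{x\in X: d(x)\le d,\ p_X(d,r(x))<k\}$.*

Every neighborhood sketch is contained in $S(X)$. The following standard fact allows us to forget the other items.

**Lemma 2.2.** *If $S(X)\subseteq T\subseteq X$, then $p_X(d,r)\ge k$ if and only if $p_T(d,r)\ge k$.*

PROOF. Clearly $p_T\le p_X$. Suppose that $p_X(d,r)\ge k$, and let $Q$ be the set of items that it counts. If $Q\subseteq S(X)$ we are done. Otherwise, let $y$ have the smallest rank in $Q\setminus S(X)$. The items that precede $y$ lie in $Q\cap S(X)$ and have total length at least $k$. □

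**Operations.** Let $X$ be the current input, initially empty. We support the following operations.

- A *test* decides whether presenting an item would change the sketch.
- An *insertion* presents an item and reports the evicted items. It is an *update* if the sketch changes.
- A *distance query* lists the sketch of the $d$-neighborhood, in no particular order.
- An *expiration* discards all items of $X$ beyond a given distance.
- A *reduction* replaces $k$ by a smaller positive value.

We write $M=|S(X)|$, and $\log M$ in time bounds means $\log(M+2)$. Comparisons and arithmetic operations take constant time.

**The interval representation.** Take unit lengths and $2k$ items at distances $1,\dots,2k$, with ranks that decrease with distance. Item $j\le k$ is a bottom-$k$ item for the distances in $[j,j+k)$. Now present $k-1$ items that precede all of these. After $i$ of them, the interval of item $j$ is $[j,j+k-i)$. Thus $3k-1$ updates cause at least $k(k-1)$ changes to intervals and no eviction.

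The procedure in [3, Section 5] shortens one interval per update and deletes the other affected ones, so it does not cover this case. We do not store the intervals.

## 3. TESTS AND DISTANCE QUERIES

Let $T$ be the stored set. Between operations $T=S(X)$. Define
$$A(d)=\sigma\{y\in T: d(y)\le d\},\qquad B(r)=\sigma\{y\in T: r(y)\ge r\}.$$
Cancelling the items common to the two sets gives
$$A(d)-B(r)=p_T(d,r)-\sigma\{y\in T: d(y)>d,\ r(y)\ge r\}. \tag{1}$$
For unit lengths, this is the familiar relation between the displacement of an element of a permutation and its inversions. On a sketch, the last term vanishes whenever it could affect a test.

**Lemma 3.1.** *If $T=S(X)$, then $p_X(d,r)\ge k$ if and only if $A(d)-B(r)\ge k$.*

PROOF. If $A(d)-B(r)\ge k$, then $p_X(d,r)\ge p_T(d,r)\ge k$ by (1). Conversely, suppose that $p_X(d,r)\ge k$. An item $y$ with $d(y)>d$ and $r(y)\ge r$ has $p_X(y)\ge k$, so it is not in $T$. Hence $A(d)-B(r)=p_T(d,r)$, which is at least $k$ by Lemma 2.2. □

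**Representation.** We keep $T$ at the leaves of two balanced binary search trees.

- The tree $D$ is ordered by increasing distance. A node records the total length and the item of largest rank in its subtree.
- The tree $R$ is ordered by decreasing rank. A node records the total length, the smallest rank, and the farthest item in its subtree.

We also keep $T$ in a priority search tree [9]. It uses linear space, supports insertions and deletions in $O(\log M)$ time, and reports the $\ell$ items in a quadrant in $O(\log M+\ell)$ time.

To test $z$, we first look for its rank in $R$. If $z$ is stored, the sketch changes exactly when the new distance is smaller. Otherwise we decide whether $p_X(z)<k$ by Lemma 3.1. If $p_X(z)\ge k$, then $z$ and all the items it precedes are outside the sketch, and nothing changes. The test takes $O(\log M)$ time.

For a distance query, we search $R$ for the largest stored rank $\tau$ with $B(\tau)>A(d)-k$. By Lemma 3.1, the answer consists of the stored items with distance at most $d$ and rank at most $\tau$. The priority search tree reports them.

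**Corollary 3.2.** *Assume unit lengths, and let $\rho_1>\dots>\rho_M$ be the ranks in the sketch. If $A(d)=j\ge k$, then the $k$th smallest rank within distance $d$ is $\rho_{j-k+1}$.*

PROOF. A value $r$ exceeds that rank if and only if $p_X(d,r)\ge k$. By Lemma 3.1 this means $B(r)\le j-k$, that is, $r>\rho_{j-k+1}$. □

We can therefore answer a *threshold query*, which asks only for this rank, in $O(\log M)$ time.

Suppose also that the distances are distinct without tie breaking and that the ranks have a common distribution function $F$. The HIP estimator [2] gives adjusted weight 1 to the $k$ closest items. Any other item of the sketch gets $1/F(\tau)$, where $\tau$ is the $k$th smallest rank among closer items. By Corollary 3.2, the estimated cardinality of a neighborhood with $A(d)=j\ge k$ is
$$k+\sum_{i=1}^{j-k}\frac1{F(\rho_i)}.$$
This is a prefix sum in $R$. One more field per node provides it in $O(\log M)$ time, although a single update may change the adjusted weights of most items.

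## 4. UPDATES

It remains to find the items to evict. In this section $T$ may temporarily contain such items, and $A$ and $B$ always refer to the current $T$.

### 4.1 Blocks of the staircase

An item of $T$ is *exposed* if it precedes no item of $T$. Every other item precedes an exposed one. The exposed items form the *staircase* $q_1,\dots,q_h$, with distances $d_1<\dots<d_h$ and ranks $r_1>\dots>r_h$.

The staircase can change extensively in one update, so we do not store it. We access it through two searches.

- $\mathrm{first}(d)$ is the first exposed item with distance greater than $d$. It has the largest rank among all items beyond $d$.
- $\mathrm{last}(r)$ is the last exposed item with rank greater than $r$. It is the farthest among all items of rank greater than $r$.

These take $O(\log M)$ time in $D$ and $R$, respectively. In particular, they give the two neighbors of an exposed item. Staircase indices are used only in the exposition.

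A *run* $[i,j]$ consists of $q_i,\dots,q_j$. Its *load* is $c(i,j)=p_T(d_j,r_i)$. Extending a run cannot decrease its load, and $c(i,i)=p_T(q_i)$. No item has distance greater than $d_j$ and rank at least $r_i$, because $q_i$ would precede it. Therefore (1) gives
$$c(i,j)=A(d_j)-B(r_i). \tag{2}$$

We maintain a partition of the staircase into runs called *blocks*. A block is *overloaded* if its load is at least $k$. If no block is overloaded, then $p_T(x)<k$ for all $x\in T$. Covering points by quadrants of bounded load is in the spirit of shallow cuttings [8]. Here the bound has to be exact.

Each block is represented by its first and last items. We keep the blocks in order in a third balanced tree $G$, with their loads stored in difference form [15]. In $O(\log M)$ time we can locate the block of an exposed item, add a number to the loads of consecutive blocks, or find a block of maximum load. In the same time we can replace any sequence of consecutive blocks by $O(1)$ new ones, whose loads we compute from (2). Freeing a discarded block is charged to its creation.

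### 4.2 Balanced splits

**Definition 4.1.** *Adjacent blocks $[i,t]$ and $[t+1,j]$ form a balanced pair if*
$$c(i,j)\ge k,\qquad c(i,t)\le c(t,j),\qquad c(t+1,j)\le c(i,t+1).$$

Thus either block, extended by one item of the other, has at least the load of the other.

**Lemma 4.2.** *An overloaded block $[i,j]$ with $i<j$ can be split into a balanced pair in $O(\log M)$ time.*

PROOF. Let $\pi_s=A(d_s)+B(r_s)$, which is strictly increasing in $s$, and let $\theta=A(d_j)+B(r_i)$. Call $q_s$ *early* if $\pi_s\le\theta$ and *late* otherwise. Since $\pi_i<\theta<\pi_j$, the last early item $q_t$ satisfies $i\le t<j$. By (2),
$$c(i,s)-c(s,j)=\pi_s-\theta\qquad(i\le s\le j).$$
Taking $s=t$ and $s=t+1$ shows that $[i,t]$ and $[t+1,j]$ form a balanced pair.

To find $q_t$, we descend $D$ and $R$ together, in the manner of the bridge search of Overmars and van Leeuwen [11]. We keep a node $u$ of $D$ and a node $v$ of $R$, initially the roots. The invariant, in each tree, is that exposed items to the left of the current subtree are early and exposed items to its right are late.

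Suppose that neither node is a leaf. The boundary between the children of $u$ divides all of $T$ into *near* and *far* items. The boundary between the children of $v$ divides $T$ into *high* and *low* items. Let $a$ be the total length of the near items and $b$ that of the high items. An exposed item that is near and high has $\pi\le a+b$. One that is far and low has $\pi>a+b$.

1. *No item is both far and high.* If $a+b\le\theta$, every high exposed item is near, hence early, and we move $v$ to its right child. If $a+b>\theta$, every far exposed item is low, hence late, and we move $u$ to its left child.
2. *Some item is both far and high.* Every item that is near and low precedes it, and so is not exposed. If $a+b\le\theta$, every near exposed item is high, hence early, and we move $u$ to its right child. If $a+b>\theta$, every low exposed item is far, hence late, and we move $v$ to its left child.

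During the descent we carry the total length to the left of each current subtree and the largest rank to the right of $u$. These values and the fields of the children give $a$, $b$, the largest far rank, and the smallest high rank. Each step therefore takes constant time.

After $O(\log M)$ steps, one of the nodes is a leaf holding an item $y$. If this node is $u$, then $q_{t+1}=y$ when $y$ is exposed and late, and $q_{t+1}=\mathrm{first}(d(y))$ otherwise. If it is $v$, then $q_t=y$ when $y$ is exposed and early, and $q_t=\mathrm{last}(r(y))$ otherwise. A constant number of searches decides these cases and finds the other of the two items. □

### 4.3 The update procedure

We use three steps in addition to splits. Each of them makes the corresponding change in the trees of Section 3 and takes $O(\log M)$ time.

**Add.** This step adds an item $z$ with $p_T(z)<k$. Let $q_\alpha=\mathrm{first}(d(z))$ and $q_\beta=\mathrm{last}(r(z))$.

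(a) If both exist and $\alpha\le\beta$, then $z$ is not exposed and the staircase does not change. A run $[i,j]$ gains $\sigma(z)$ exactly when $j\ge\alpha$ and $i\le\beta$, that is, when it meets $[\alpha,\beta]$. We perform one range addition in $G$.

(b) Otherwise $z$ is exposed. The staircase items strictly between $q_\beta$ and $q_\alpha$ precede $z$ and become *hidden*. Here a missing endpoint stands for the corresponding end of the staircase. We replace the blocks from that of $q_\beta$ through that of $q_\alpha$ by at most three blocks: the remnant ending at $q_\beta$, the singleton $z$, and the remnant starting at $q_\alpha$. Runs on either side of $z$ keep their loads, since they do not count $z$.

**Move.** This step decreases the distance of a stored item $z$ that is not exposed. The staircase does not change. Indeed, $z$ and all its former predecessors still precede an exposed item, and $z$ gains no predecessor. Let $q_\alpha$ and $q_{\alpha'}$ be the first exposed items beyond the old and the new distance. Since $r_\alpha>r(z)$, a run $[i,j]$ gains $\sigma(z)$ exactly when $\alpha'\le j<\alpha$. This is again one range addition.

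**Remove.** This step deletes an exposed item $q$. An item that becomes exposed preceded $q$ and no other staircase item, so it lies between the former neighbors of $q$. We replace the block of $q$ by at most three blocks: its part before $q$, the newly exposed items, and its part after $q$. Their endpoints are found with $\mathrm{first}$ and $\mathrm{last}$. A run that did not contain $q$ did not count $q$, and keeps its load.

An operation begins as follows.

- An update with an item that is not stored performs Add.
- An update with a stored item performs Move if the item is not exposed, and Remove followed by Add if it is. The item gains no predecessors, so the condition of Add holds.
- An expiration repeatedly removes the farthest item, which is always exposed.
- A reduction changes $k$.

The operation then runs a *repair loop*. While some block is overloaded, we take such a block. If it is a singleton, we remove its item and report it as evicted. Otherwise we split it using Lemma 4.2.

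**Lemma 4.3.** *When the repair loop ends, $T=S(X)$.*

PROOF. An insertion cannot decrease $p_X(x)$ for an item $x$ other than the inserted one. An expiration does not change $p_X(x)$ for a remaining item, and a reduction can only shrink the sketch. Hence $S(X)\subseteq T\subseteq X$ when the loop starts. The loop removes only items with $p_X(q)\ge p_T(q)\ge k$, so it preserves these inclusions. At the end, $p_T(x)<k$ for every $x\in T$, and Lemma 2.2 gives $T\subseteq S(X)$. □

### 4.4 The number of splits

A single Add can discard many blocks, and the hidden items can later be exposed and split again. The number of blocks therefore does not measure progress. We count only blocks of a kind that cannot be discarded in bulk.

**Definition 4.4.** *A block $[i,j]$ is sealed if $c(i-1,j)\ge k$ or $c(i,j+1)\ge k$, where a run that does not exist is ignored. A block is anchored if it is sealed or belongs to a balanced pair.*

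The algorithm does not need to know which blocks are anchored.

**Lemma 4.5.** *Let $N$ be the number of anchored blocks.*

1. *A split increases $N$ by at least 1.*
2. *Add and Move each decrease $N$ by at most 6.*
3. *Remove decreases $N$ by at most 3.*
4. *Decreasing $k$ does not decrease $N$.*

PROOF. Define the *window* of a block to be the block together with its adjacent blocks. Whether a block is anchored depends only on the blocks in its window and the loads of the runs inside it. The window of an anchored block contains a run of load at least $k$.

*Split.* No run changes its load, and one block is replaced by two anchored blocks. Another block could lose its status only if it formed a balanced pair with the block that is split. Let this pair be $[i,t]$, $[t+1,j]$. If $[i,t]$ is split, then
$$c(t,j)\ge c(i,t)\ge k,$$
so $[t+1,j]$ is sealed. If $[t+1,j]$ is split, then $c(i,t+1)\ge c(t+1,j)\ge k$, so $[i,t]$ is sealed. In both cases the partner remains anchored.

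*Add, case (a), and Move.* The blocks do not change and no load decreases, so sealed blocks remain sealed. Let $J=[\alpha,\beta]$ for Add and $J=[\alpha',\alpha-1]$ for Move. All runs inside $J$ gain the same amount, and runs disjoint from $J$ gain nothing. A balanced pair therefore remains balanced unless its union meets $J$ without being contained in it. In that case the union contains an endpoint of $J$. Only the two blocks containing these endpoints and their neighbors can lose their status.

*Add, case (b).* Before the step, a run consisting of items that $z$ hides has load at most $p_T(z)<k$. Among the replaced blocks, all but the first two and the last two have windows consisting of such items. At most four replaced blocks were therefore anchored. Among the other blocks, only the two adjacent to the replaced sequence see a change in their windows.

*Remove.* One block is replaced, and only its two neighbors see a change in their windows.

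Finally, every inequality in Definitions 4.1 and 4.4 is preserved when $k$ decreases. □

**Theorem 4.6.** *For arbitrary ranks, distances, positive lengths and arrival order, the all-distances bottom-$k$ sketch can be maintained deterministically in $O(M)$ space, where $M$ is its current size, with the following bounds.*

1. *Insertions, including the reporting of evicted items, take $O(\log M)$ amortized time. So do expirations and reductions.*
2. *Tests take $O(\log M)$ worst-case time.*
3. *A distance query that returns $\ell$ items takes $O(\log M+\ell)$ worst-case time. For unit lengths, $\ell\le k$.*

*A sequence of operations that starts from the empty sketch and contains $U$ updates performs at most $9U$ splits.*

PROOF. Parts 2 and 3 were shown in Section 3. There are at most $|T|$ blocks, which gives the space bound and $0\le N\le|T|$.

Each update performs one Add or one Move. If there are $E$ Remove steps in all, then $E\le U$ and at the end $|T|\le U-E$. By Lemma 4.5, the number of splits is at most
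$$(U-E)+6U+3E\le 9U.$$
The same count applies to any prefix of the execution, so the repair loop terminates. Correctness follows from Lemma 4.3.

For the amortized bound in terms of the current size, use the nonnegative potential
$$\Phi=(4|T|-N)\log(|T|+2).$$
A split or a Remove decreases the first factor by at least 1 and does not increase the second. It therefore releases $\Omega(\log M)$ potential, which pays for the step after scaling. Add and Move increase the first factor by at most 10 and the second by $O(1/(|T|+1))$. They increase $\Phi$ by $O(\log M)$. Changing $k$ does not increase $\Phi$. Each operation performs at most one Add or Move, and Part 1 follows. □

## 5. RANDOM RANKS

From now on lengths are unit. An item of weight $w$ has rank $\xi/w$, with independent values $\xi$. For exponential ranks, $\xi$ is exponential with mean 1. For priority ranks, it is uniform on $[0,1]$. Let $W=w_{\max}/w_{\min}$.

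The size bound in [3] for weighted items contains the product of $\log n$ and $\log W$. For these two rank families their sum suffices. A similar dependence on the total weight is known for distributed weighted sampling [6]. We give a direct proof.

**Lemma 5.1.** *For $n\ge2k+1$ items with fixed weights and distances, and with exponential or priority ranks,*
$$E[M]\le 2k+1+k\ln(nW/k).$$

PROOF. Number the items by increasing distance. Let $F_i$ and $f_i$ be the distribution function and density of the $i$th rank. Since $F_i$ is concave and $F_i(0)=0$, we have $f_i(y)\le F_i(y)/y$.

Let $Z_j(y)$ count the ranks below $y$ among the first $j$. The density of the $k$th smallest of these ranks is
$$\sum_{i\le j}f_i(y)\Pr[\text{exactly $k-1$ of the others are below }y]\ \le\ \frac ky\Pr[Z_j(y)=k].$$
Let $t_j$ be the $(k+1)$st smallest of the first $j$ ranks, for $j>k$. The event $t_{j+1}<y\le t_j$ occurs exactly when $Z_j(y)=k$ and item $j+1$ has rank below $y$. The probability that item $j+1$ is in the sketch is therefore at most
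$$k\int_0^\infty F_{j+1}(y)\Pr[Z_j(y)=k]\,\frac{dy}{y}=k\,E\!\left[\ln\frac{t_j}{t_{j+1}}\right].$$
Summing over $j\ge 2k+1$ gives $E[M]\le2k+1+k\,E[\ln t_{2k+1}-\ln t_n]$.

The median of $2k+1$ copies of $\xi$ has mean at most 1, so $E[t_{2k+1}]\le1/w_{\min}$. The reciprocal of the $(k+1)$st smallest of $n$ uniform values has mean $n/k$. Exponential values are stochastically larger than uniform ones, so in both cases $E[1/t_n]\le w_{\max}n/k$. Two applications of Jensen's inequality complete the proof. □

**Corollary 5.2.** *Suppose that the items of Lemma 5.1 are presented once each, in an order independent of their ranks. The expected total time to maintain the sketch is $O(n(\log k+\log\log(nW)))$. If the order is uniformly random, the expected number of updates is $O(k\log(n/k)\log(nW/k))$.*

PROOF. Let $M_t$ be the size of the sketch after $t$ items. We have $M_t\le t$, and Lemma 5.1 bounds $E[M_t]$ for $t\ge2k+1$. The time bound follows from Theorem 4.6 and the concavity of the logarithm. In a random order, the $t$th item is uniform among the first $t$, so it causes an update with probability $E[M_t]/t$. Summing over $t$ gives the second bound. □

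## 6. LOWER BOUNDS

We first consider algorithms that access ranks and distances only through comparisons. They may be randomized, but must always report the correct evictions after each insertion. Items are named by their position in the arrival order.

Once the random choices of such an algorithm are fixed, the outcomes of its comparisons form a prefix code that determines the output. Under any input distribution, the expected number of comparisons is therefore at least the entropy of the output.

**Theorem 6.1.** *For all $M\ge k\ge 1$ with $M\ge2$, a comparison-based algorithm needs $\Omega(\log M)$ amortized comparisons per update on some sequences in which the sketch never has more than $M$ items.*

PROOF. Start with $m=M-k+1$ items whose ranks decrease with distance, and $k-1$ items that precede all of them. Repeatedly choose one of the $m$ items uniformly, and present a new item that is slightly closer and has slightly smaller rank. The new item is accepted, and it evicts and replaces exactly the chosen item. The output has entropy $\log_2m$ per update.

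Alternatively, let ranks equal distances. Present batches of $k$ items, each batch lying below the previous one and arriving in uniformly random order. Every insertion is an update, and the sketch has at most $k$ items. Each batch evicts the previous batch in sorted order. The output has entropy $\log_2k!$ for each batch after the first.

One of $m$ and $k$ is at least $(M+1)/2$, which proves the theorem. □

The dependence on $k$ remains when ranks are random and items arrive in the usual order of a data stream.

**Theorem 6.2.** *Suppose that $n>2k$ items with independent, identically distributed continuous ranks arrive in order of decreasing distance. A comparison-based algorithm performs at least $(n-2k)(\frac14\log_2k-2)$ comparisons in expectation.*

PROOF. We may take the ranks $\xi_1,\dots,\xi_n$ to be uniform on $[0,1]$. Let $Y$ be the output, and fix $i\le n-2k$. In an infinite continuation of the stream, let $L$ be the number of arrivals until item $i$ is evicted. Given $\xi_i\ge1/2$, this is the waiting time for $k$ successes of probability $\xi_i$. Its mean is $k/\xi_i\le2k$ and its variance is at most $2k$.

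The output determines $L'=\min\{L,2k\}$, and $L'\ge k$. Moreover,
$$\left|\frac{k}{L'}-\xi_i\right|\le\frac{|L'-k/\xi_i|}{k}\le\frac{|L-k/\xi_i|}{k}.$$
Conditioned on $\xi_i\ge1/2$, the output thus estimates $\xi_i$ with mean squared error at most $2/k$.

Under this conditioning, $\xi_i$ has differential entropy $-1$. The normal distribution maximizes entropy for a given second moment, so the entropy given $Y$ is at most $\frac12\log_2(4\pi e/k)$. The conditioning event has probability $1/2$, and hence
$$I(Y;\xi_i)\ge\tfrac12\left(-1-\tfrac12\log_2(4\pi e/k)\right)\ge\tfrac14\log_2k-2.$$
Since the ranks are independent, $H(Y)\ge\sum_iI(Y;\xi_i)$. □

Outside the comparison model we obtain a slightly weaker bound. Fredman and Saks [4] proved that $n$ bit flips and prefix parity queries on an array of $n$ bits require $\Omega(n\log n/\log\log n)$ probes to cells of $O(\log n)$ bits.

**Corollary 6.3.** *With cells of $O(\log M)$ bits and $k=\Theta(M)$, supporting insertions and threshold queries requires $\Omega(\log M/\log\log M)$ amortized probes per operation.*

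PROOF. Set $k=n+1$ and present $k$ items at distance 0 with ranks $n+1,\dots,n+k$, breaking ties in distance by rank. If the $t$th array operation flips bit $i$, present an item of rank $t$ at distance $i$. When $m$ flips have occurred at positions up to $i$, the threshold query at distance $i$ returns $n+k-m$, which determines the prefix parity. The simulation uses at most $2n+1$ operations, and after the initial insertions $k\le M\le 2n+1$. □
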